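# The Price of a Small Validation Sample in Aggregated Expectile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exponential weighting combines $M$ expectile regression procedures by fitting them on $n_0$ of $n$ observations and weighting them on the other $n_1=n-n_0$. Its prediction risk exceeds that of the best candidate by at most a multiple of $(\log M)/n_1$. We ask how the best possible remainder depends on $n_1$ when the errors are known to be normal, or similarly regular, and the data may be reused in any way. The answer is $\min\{1,(\log M)/(n_1+\sqrt n)\}$. For any fixed $\delta>0$, this holds up to a constant if $n_1\le n^{1/2-\delta}$, if $n_1\ge n^{2/3+\delta}$, or if $\log M\ge n^\delta$. In the remaining cases it holds up to a factor $\exp(C\sqrt{\log n})$. Thus, in the worst case, a validation sample much smaller than $\sqrt n$ is worth nothing, while above that size a single split is essentially optimal. If the covariate takes $d\le n$ values, the threshold moves to $n/\sqrt d$.

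**Keywords:** Cross-validation, Data splitting, Expectile regression, Minimax lower bound, Model aggregation.

## 1 Introduction

For $\tau\in(0,1)$, the $\tau$th expectile $\mathscr E^\tau(Y)$ of a square integrable variable $Y$ is the number $a$ that minimizes $\mathbb E\Psi_\tau(Y-a)$, where $\Psi_\tau(u)=|\tau-I(u<0)|u^2$ (Newey and Powell, 1987). The conditional expectile of a response given covariates can be estimated by linear models, by local polynomials (Yao and Tong, 1996) or by boosting (Yang and Zou, 2015). None of these is always best, so it is natural to combine them.

Building on Yang (2001) and Catoni (2004), Gu and Zou (2019) proposed aggregated expectile regression by exponential weighting (AEREW). It fits $M$ arbitrary procedures on $n_0$ observations and weights the resulting estimators $\hat e_{j,n_0}$ on the remaining $n_1=n-n_0$. For a suitable constant $\lambda$, the aggregate $\hat e$ satisfies

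$$\mathbb E\Psi_\tau(Y-\hat e(X))\le\min_{j\le M}\mathbb E\Psi_\tau(Y-\hat e_{j,n_0}(X))+\frac{\log M}{\lambda n_1}.\tag{1}$$

A larger $n_0$ usually improves the benchmark in (1), but it also inflates the remainder. Gu and Zou recommend averaging over many splits. Every observation then serves for validation, yet their bound stays the same. Is the denominator $n_1$ a feature of the proof or of the problem?

Earlier work leaves this open. The lower bound of Tsybakov (2003) concerns fixed candidate functions and has order $(\log M)/n$. That order is attainable without splitting for projection and affine estimators in Gaussian models (Leung and Barron, 2006; Bellec, 2018; Peng, 2026). For general procedures, the bounds for cross-validation and its averaged versions depend on the validation size, as in (1) (Lecué and Mitchell, 2012; Maillard et al., 2021). The closest negative results concern risk evaluation. Luo and Barber (2024) limit the power of black-box tests in distribution-free models. Nachum et al. (2025) give algorithms whose risk is estimated no better by cross-validation than by one fold. Neither restricts the prediction risk of an arbitrary aggregate under a given error law.

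In this article we determine the best remainder for every $n_0$, up to a constant in most regimes and a subpolynomial factor in the rest. The main results are two lower bounds. Both use priors under which the identity of the right candidate is revealed abruptly as the sample grows, while the Bayes risk hardly moves.

The first prior nests the wiretap codes of Wyner (1975). Related recursions appear in secret sharing (Benaloh and Leichter, 1990), recursive majorities (Mossel and O'Donnell, 2003) and polar codes (Guruswami et al., 2022). The second prior is a rank-one matrix just below its detection threshold. We analyze it with information percolation (Abbe and Boix-Adserà, 2020; Polyanskiy and Wu, 2020) and path statistics (Mossel et al., 2018). Both proofs connect information with estimation error in the spirit of Guo et al. (2005). The accompanying upper bound combines the fixed-share update of Herbster and Warmuth (1998) with the shuffling argument for sample amplification (Axelrod et al., 2024). Feldman et al. (2026) apply sample amplification to data-dependent probability estimation.

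Section 2 states the results, and Section 3 applies them to the choice of a split. All proofs are in the appendix.

## 2 The Minimax Remainder of Aggregation

### 2.1 Setup and notation

We observe $n\ge2$ independent copies $Z_i=(X_i,Y_i)$ of $(X,Y)$, where

$$Y=f(X)+\varepsilon,\qquad |f|\le1.$$

The error has mean zero, is independent of $X$, and has a known positive density $g$. With $b_\tau=\mathscr E^\tau(\varepsilon)$, the conditional expectile is $e_\tau=f+b_\tau$. For $2\le d<\infty$, let $\mathcal P_d$ consist of all such models in which $X$ takes values in $\{1,\dots,d\}$. In $\mathcal P_\infty$, the covariate has any distribution on a Euclidean space. Put $d_n=\min(d,n)$.

For $1\le n_0\le n$ and $M\ge2$, define the *minimax remainder*

$$\mathscr R=\sup_{\delta_1,\dots,\delta_M}\ \inf_{\hat e}\ \sup_{P\in\mathcal P_d}\Big\{\mathbb E\Psi_\tau(Y-\hat e(X))-\min_{j\le M}\mathbb E\Psi_\tau(Y-\hat e_{j,n_0}(X))\Big\}.$$

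Here $\hat e_{j,n_0}$ is the output of procedure $\delta_j$ on $n_0$ observations, and $(X,Y)$ is a new observation. The infimum is over all estimators based on $n$ observations. They may be randomized and may use full knowledge of the procedures.

We assume throughout that the errors satisfy the following conditions.

- **(C1)** $\mathbb E e^{t|\varepsilon|}<\infty$ for some $t>0$.
- **(C2)** $\int g(y-a)^2/g(y)\,dy\le1+\kappa a^2$ for some $\kappa<\infty$ and all $|a|\le2$.
- **(C3)** $g$ is symmetric.

Normal, Laplace and logistic errors qualify. Among the three theorems, only Theorem 2 uses (C3). We write $\underline c=\min(\tau,1-\tau)$ and $\bar c=\max(\tau,1-\tau)$. The letters $c$ and $C$ denote positive constants that depend only on $\tau$ and $g$.

### 2.2 An aggregation algorithm for small validation samples

Inequality (1) says little when $n_1$ is small. Algorithm 1 uses only $n_0$ observations, and it fills the places of held-out responses with artificial ones. We first average each procedure over its internal randomness and the orderings of its sample, after truncating its output to $[b_\tau-1,b_\tau+1]$. By convexity, these operations do not increase its risk.

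**Algorithm 1** (prediction at a point $x$). Let $n_*=n_0+1$, $m=\lfloor n_*/3\rfloor$, $\alpha=\sqrt{d_n}/n$ and $X_{n_*}=x$. Take $\lambda$ from Lemma 1.

1. If $d<n$, let $\tilde f$ be the mean response at each covariate value among $Z_1,\dots,Z_m$, truncated to $[-1,1]$ and set to zero at unobserved values. If $d\ge n$, let $\tilde f=0$.
2. For $m<i\le n_*$, let $Z_i'=(X_i,\tilde f(X_i)+\varepsilon_i')$, with independent $\varepsilon_i'\sim g$.
3. For $n_*-m<i\le n_*$, fit each $\delta_j$ to the $n_0$ points $Z_1,\dots,Z_{i-1},Z'_{i+1},\dots,Z'_{n_*}$. Call its prediction at $X_i$ $a_{j,i}$.
4. For $0\le k<m$, obtain $W^{(k)}$ from uniform weights by applying, for $i=n_*-k,\dots,n_*-1$, the update
$$W_j\leftarrow(1-\alpha)\frac{W_j\exp\{-\lambda\Psi_\tau(Y_i-a_{j,i})\}}{\sum_{j'}W_{j'}\exp\{-\lambda\Psi_\tau(Y_i-a_{j',i})\}}+\frac{\alpha}{M}.$$
5. Return $m^{-1}\sum_{k<m}\sum_jW_j^{(k)}a_{j,n_*}$.

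### 2.3 Bounds on the minimax remainder

With the convention $n/0=\infty$, define

$$\psi=\min\Big\{\frac{d_n}{n},\ \frac{\log M}{n_1+n/\sqrt{d_n}}\Big\},\qquad \rho=\min\Big\{\sqrt{d_n},\ \frac n{n_1}\Big\}.$$

**Theorem 1.** *For every integer $h\ge1$,*

$$\mathscr R\ge C^{-h}\min\Big\{\frac{d_n}{n},\ \frac{\log M}{(1+\rho^{1/h}/\log M)\,n_1+n/\sqrt{d_n}}\Big\}.\tag{2}$$

*In particular, $\mathscr R\ge\psi\exp\{-C\sqrt{\log(e\rho)}\}$.*

**Theorem 2.** *If $(n/n_1)^3\log M\le n$ and $(n/n_1)^6\log M\le d$, then $\mathscr R\ge c(\log M)/n_1$.*

**Theorem 3.** *In all cases, $\mathscr R\le C\psi$.*

**Remark 1.** The lower bounds remain valid if the estimator is told the distribution of $X$. They also apply to every model containing $\mathcal P_d$, including heteroscedastic models with unknown errors. The candidates used in the proofs are bounded Bayes rules.

**Remark 2.** For fixed $M$, $d=\infty$ and $n_1\ge1$, a single random code (one use of Lemma 4) gives only the bound $c(nn_1)^{-1/2}$. The observations that reveal the right candidate then also reveal the whole regression function, so a few extra observations are very valuable. Nesting the codes separates these two effects.

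**Remark 3.** These are worst-case statements about oracle inequalities with leading constant one. They do not exclude gains from multiple splits for particular candidates, or smaller remainders with a larger leading constant.

## 3 Applications

### 3.1 Nonparametric expectile regression: how much should be held out?

**Corollary 1.** *Let $d=\infty$ and fix $\delta>0$. Up to constants depending only on $\tau$, $g$ and $\delta$,*

$$\mathscr R\asymp\min\Big\{1,\ \frac{\log M}{n_1+\sqrt n}\Big\}$$

*whenever $n_1\le n^{1/2-\delta}$, or $n_1\ge n^{2/3+\delta}$, or $\log M\ge n^\delta$. In all cases the two sides agree within a factor $\exp(C\sqrt{\log n})$.*

For fixed $M$ and $n_1\asymp n^\gamma$ with $0\le\gamma\le1$, it follows that $\mathscr R=n^{-\max(\gamma,1/2)+o(1)}$. An advantage of $n^{0.49}$ observations over the candidates yields the same order of remainder as no advantage at all. For $\gamma\ge1/2$, AEREW with one split has the optimal exponent, and for $\gamma>2/3$ it has the optimal order. We do not know whether the subpolynomial factor can be removed when $1/2\le\gamma\le2/3$.

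### 3.2 Cross-validation: one fold or all folds?

In $K$-fold cross-validation, $n_1=n/K$ and each observation is used once for validation. One might hope for a remainder of order $(\log M)/n$. When $d=\infty$ and $K^3\log M\le n$, Theorem 2 shows that no use of the folds improves on the order $K(\log M)/n$, which a single fold already gives. For leave-one-out, the optimal order is $\min\{1,(\log M)/\sqrt n\}$.

With $d\le n$ covariate values, $\psi$ has order $n^{-1}\min\{d,\ \min(K,\sqrt d)\log M\}$. This is the exact order of $\mathscr R$ if $K^6\log M\le d$ or $K\ge d^{1/2+\delta}$, and it is always correct within a factor $d^{o(1)}$. The cost of using more folds therefore stops growing at about $\sqrt d$ folds.

## Appendix: Proofs

We use Lemma 1 of Gu and Zou (2019): the difference quotients of $\Psi_\tau'/2$ lie in $[\underline c,\bar c]$, and

$$\underline c(y-z)^2\le\Psi_\tau(y)-\Psi_\tau(z)-\Psi_\tau'(z)(y-z)\le\bar c(y-z)^2.\tag{3}$$

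Our first lemma is the usual one-step bound for exponential weights (Juditsky et al., 2008; Gu and Zou, 2019).

**Lemma 1.** *There is $\lambda>0$, depending only on $\tau$ and $g$, with the following property. Let $Y=\mu+\varepsilon$ with $|\mu|\le1$, let $|a_j-b_\tau|\le1$, and let $\bar a=\sum_jW_ja_j$ for a probability vector $W$. Then*

$$\lambda\,\mathbb E\Psi_\tau(Y-\bar a)\le-\mathbb E\log\sum_jW_j\exp\{-\lambda\Psi_\tau(Y-a_j)\}.$$

*Proof.* Put $\zeta_j=\Psi_\tau(Y-a_j)-\Psi_\tau(Y-\bar a)$, $V=\sum_jW_j(a_j-\bar a)^2$ and $T=2(|\varepsilon-b_\tau|+2)$. Then $|\zeta_j|\le T|a_j-\bar a|\le2T$, and $\sum_jW_j\zeta_j\ge\underline cV$ by (3). Since $e^{-z}\le1-z+z^2e^{|z|}/2$,

$$\mathbb E\sum_jW_je^{-\lambda\zeta_j}\le1-\lambda\underline cV+\tfrac12\lambda^2V\,\mathbb E(T^2e^{2\lambda T}).$$

By (C1), this is at most one for small $\lambda$. Jensen's inequality finishes the proof. □

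The second lemma compares risk with information. Let $\xi$ be a random sign with mean $\mu$, independent of $\varepsilon$, and let $P_\mu$ be the law of $\xi+\varepsilon$. Define the mutual information $\phi(\mu)=I(\xi;\xi+\varepsilon)$ and the Bayes risk $\beta(\mu)=\min_a\mathbb E\Psi_\tau(\xi+\varepsilon-a)$.

**Lemma 2.** *Let $\mu,\mu'$ be random variables in $[-1,1]$ with $\mathbb E(\mu'\mid\mu)=\mu$. Then $\mathbb E\{\phi(\mu)-\phi(\mu')\}$ and $\mathbb E\{\beta(\mu)-\beta(\mu')\}$ both lie between $c\,\mathbb E(\mu-\mu')^2$ and $C\,\mathbb E(\mu-\mu')^2$.*

*Proof.* The first difference equals $\mathbb E\,\mathrm{KL}(P_{\mu'}\|P_\mu)$. Since $P_{\mu'}-P_\mu=(\mu'-\mu)(P_1-P_{-1})/2$, Pinsker's inequality gives its lower bound. The upper bound follows from (C2), because convexity of $z\mapsto1/z$ gives

$$\mathrm{KL}(P_{\mu'}\|P_\mu)\le\chi^2(P_{\mu'}\|P_\mu)\le\tfrac14(\mu-\mu')^2\max\{\chi^2(P_1\|P_{-1}),\chi^2(P_{-1}\|P_1)\}.$$

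Let $e(\mu)$ be the expectile of $P_\mu$. The second difference is the expected excess risk of $e(\mu)$ under $P_{\mu'}$. By (3), it is comparable to $\mathbb E\{e(\mu)-e(\mu')\}^2$. The function $V_\mu(a)=\frac12\int\Psi_\tau'(y-a)\,dP_\mu(y)$ vanishes at $e(\mu)$ and has slopes in $[-\bar c,-\underline c]$. Also $V_{\mu'}-V_\mu=(\mu'-\mu)(V_1-V_{-1})/2$, and $(V_1-V_{-1})/2\in[\underline c,\bar c]$. Hence $|e(\mu)-e(\mu')|$ lies between $(\underline c/\bar c)|\mu-\mu'|$ and $(\bar c/\underline c)|\mu-\mu'|$. □

We now describe the priors. An *$\ell$-bit scheme on $D$ cells* is a finitely valued random triple $(\omega,S,\theta)$. The *secret* $S$ is uniform on $\{-1,1\}^\ell$ and independent of the *public part* $\omega$. The *signal* $\theta$ lies in $\{-1,1\}^D$. The secret will index the right candidate.

Let $Z^N$ consist of $N$ observations $(X_i,\theta_{X_i}+\varepsilon_i)$, with independent $X_i$ uniform on the cells. Set

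$$s_N=I(S;Z^N\mid\omega),\qquad G_N=\sum_{x=1}^D\mathbb E\phi\big(\mathbb E[\theta_x\mid\omega,Z^N]\big).$$

Define $G_N^S$ like $G_N$, with $S$ added to the conditioning. By Lemma 2, more conditioning decreases such a sum. Thus $G_N$ and $G_N^S$ decrease in $N$, and $G_N^S\le G_N$. Given $\theta$, a new observation is independent of $(\omega,S,Z^N)$, so the chain rule gives

$$s_{N+1}-s_N=(G_N-G_N^S)/D.\tag{4}$$

Let $s(u)$, $G(u)$ and $G^S(u)$ be the averages of these sequences over $N\sim\mathrm{Poi}(Du)$. They correspond to data $\mathcal D_u$ in which the cells are observed independent $\mathrm{Poi}(u)$ numbers of times. By (4), $s'=G-G^S$.

An interval $[u,v]$ with $0<u<v$ is called a *window*. Its *width* and *height* are

$$w=\log(v/u),\qquad H=v\{G(u)-G^S(v)\}.$$

The window is *critical* if $s(u)\le\frac1{16}\ell\log2$ and $s(v)\ge\frac{15}{16}\ell\log2$. A narrow critical window means that the secret is learned abruptly. A small height means that prediction improves little in the meantime.

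**Lemma 3.** *There is $\eta_0\in(0,1)$, depending only on $\tau$ and $g$, such that the following holds. Suppose that $\ell\le\log_2M$, $D\le d-1$, and an $\ell$-bit scheme on $D$ cells has a critical window with $Dv\le n/2$ and $Hn_1\le\eta_0\ell n$. Then $\mathscr R\ge c\ell/(nw)$.*

*Proof.* For $t\in(0,1/2]$, give each cell design probability $t/D$ and let $f=\theta$ on the cells. Put the remaining mass on an extra point where $f=0$. For each value of $\omega$, take as candidates the $2^\ell$ Bayes rules based on $n_0$ observations and a given value of $S$, repeating some if $M>2^\ell$. The best candidate has risk at most that of candidate $S$.

Define $\beta_N=D^{-1}\sum_x\mathbb E\beta(\mathbb E[\theta_x\mid\omega,Z^N])$, and define $\beta_N^S$ with $S$ added. Write $\mathbb E_{k,t}$ for expectation over $N\sim\mathrm{Bin}(k,t)$. Averaging over the scheme yields $\mathscr R\ge t(\mathbb E_{n,t}\beta_N-\mathbb E_{n_0,t}\beta_N^S)$. By Lemma 2 and (4), there are constants $c_1,c_2>0$ with

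$$\frac{\mathscr R}{t}\ge c_1\mathbb E_{n_0,t}(s_{N+1}-s_N)-\frac{c_2}{D}\big(\mathbb E_{n_0,t}G_N-\mathbb E_{n,t}G_N\big).\tag{5}$$

We will integrate (5) over $t$. For $t\le1/2$ and $k\ge1$, the probability mass functions satisfy

$$\mathrm{Bin}(k,t)\le2\,\mathrm{Poi}(kt),\qquad \mathrm{Bin}(k,t)\le4\,\mathrm{Poi}((k+1)t).\tag{6}$$

Indeed, the ratio of $\mathrm{Bin}(k,t)$ to $\mathrm{Poi}(kt)$ at $N$ is $\mathbb P\{\mathrm{Poi}(k-kt)=k-N\}/\mathbb P\{\mathrm{Poi}(k)=k\}$. A Poisson law with mean $z$ has no atom larger than $(2ez)^{-1/2}$, and Stirling's bound makes the denominator at least $1/(e\sqrt k)$. The ratio is therefore at most $\sqrt e$. The second inequality follows from $(1-t)\mathrm{Bin}(k,t)\le\mathrm{Bin}(k+1,t)$.

Let $L_0=\ell\log2$, $n_*=n_0+1$ and $v_*=vn_*/(n+1)$. On the window, $s'\le H/v$. If $\eta_0\le(\log2)/16$, then

$$s(\max(u,v_*))\ge s(v)-Hn_1/n\ge\tfrac78L_0.$$

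Hence $v_*>u$ and $s(v_*)\ge\frac78L_0$. Set $t_1=Du/n_*$ and $t_2=Dv_*/n_*=Dv/(n+1)$, so that $t_1<t_2\le1/2$. Applying (6) to the nonnegative sequences $s_N$ and $L_0-s_N$ gives

$$n_*\int_{t_1}^{t_2}\mathbb E_{n_0,t}(s_{N+1}-s_N)\,dt=\mathbb E_{n_*,t_2}s_N-\mathbb E_{n_*,t_1}s_N\ge\tfrac34L_0-\tfrac18L_0\ge\tfrac12L_0.$$

For $n_0\le k<n$, (6) also gives

$$\mathbb E_{k,t}G_N-\mathbb E_{k+1,t}G_N=t\,\mathbb E_{k,t}(G_N-G_{N+1})\le-\frac{4t}{D}\,G'\Big(\frac{(k+1)t}{D}\Big).$$

For $t\in[t_1,t_2]$, the argument of $G'$ stays in $[u,v]$. The integral of the right side is thus at most $4t_2\{G(u)-G(v)\}/n_*\le4DH/(nn_*)$. Summing over $k$ and integrating (5), we obtain

$$\mathscr R\log(t_2/t_1)\ge n_*^{-1}\big(c_1L_0/2-4c_2Hn_1/n\big)\ge c_1L_0/(4n_*)$$

for small enough $\eta_0$. Since $\log(t_2/t_1)\le w$ and $n_*\le2n$, the lemma follows. □

The next lemma narrows a window while controlling its height. Let $\sigma=e^{-2}\phi(0)>0$ and $B=\lceil20000/\sigma^2\rceil$.

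**Lemma 4.** *Suppose that a one-bit scheme on $D$ cells has a window $[u,v]\subset[1,2]$ of width $w$ and height $H$, with $s(v)-s(u)\ge\sigma$. Let $q,\ell$ be positive integers and $b=Bq\max(q,\ell)$. Then some $\ell$-bit scheme on $bD$ cells has a critical window inside $[u,v]$, of width at most $2w/q$ and height at most $b(2H/q+\sqrt D)$.*

*Proof.* **Choice of the window.** Choose $q$ consecutive subintervals of $[u,v]$, on each of which $s$ increases by exactly $\sigma/q$. Their widths sum to at most $w$, and the decrements of $G$ over them sum to at most $H/v$. Hence one of them, say $[a,a']$, has width at most $2w/q$ and satisfies $v\{G(a)-G(a')\}\le2H/q$.

With $N\sim\mathrm{Poi}(Da')$, we have $a's'(a')=\mathrm{cov}(s_N,N)\le\sqrt D$, because $0\le s_N\le\log2$ and $a'\le2$. Therefore

$$a'\{G(a)-G^S(a')\}=a'\{G(a)-G(a')\}+a's'(a')\le2H/q+\sqrt D.\tag{7}$$

**The new scheme.** Put $\Gamma=b\sigma/q$ and $J=\lceil\exp\{bs(a)+2\Gamma/5\}\rceil$. Draw a codebook of independent uniform words in $\{-1,1\}^b$, indexed by $\{-1,1\}^\ell\times\{1,\dots,J\}$. Draw a uniform index $(\tilde S,T)$, and let $(S_1,\dots,S_b)$ be its word. For $i\le b$, independently draw a public part $\omega_i$, and then a signal $\theta^{(i)}$ from the conditional law of the old scheme given $(\omega_i,S_i)$.

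The new secret is $\tilde S$ and the new signal is $(\theta^{(1)},\dots,\theta^{(b)})$. The public part consists of the codebook and all the $\omega_i$. Tildes denote quantities of the new scheme.

**Height.** Each block is marginally a copy of the old scheme. Keeping only its own public part and data in the conditioning shows that $\tilde G\le bG$. Given the public part, $\tilde S$ and $T$, the blocks are independent and their secrets are known. Adding $T$ to the conditioning therefore shows that $\tilde G^S\ge bG^S$. By (7), the window $[a,a']$ has the required height.

**Criticality.** The outputs $O_i$, consisting of $\omega_i$ and the data in block $i$, arise from the $S_i$ through a memoryless channel. For independent uniform inputs, let $\iota=\sum_i\log\{2\,\mathbb P(S_i\mid O_i)\}$ be the information density. At Poisson rate $z$, its mean is $bs(z)$. Its variance is at most $2b$, since $p\log^2p\le4/e^2$ on $[0,1]$. By Chebyshev's inequality,

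$$\mathbb P\{|\iota-bs(z)|\ge\Gamma/5\}\le50b/\Gamma^2\le1/400.$$

Note also that $\Gamma\ge20000\ell$.

At rate $a'$, decode to the unique word whose information density exceeds $\gamma'=bs(a')-\Gamma/5$. A word that was not sent does so with probability at most $e^{-\gamma'}$, by Markov's inequality. The error probability is thus at most $1/400+2^\ell Je^{-\gamma'}\le1/200$. Fano's inequality gives $\tilde s(a')\ge\frac{15}{16}\ell\log2$.

At rate $a$, let $Q$ be the output law under independent uniform inputs, and put $\gamma=bs(a)+\Gamma/5$. We use the soft covering bound (Hayashi, 2006). It states that the expected total variation distance from $Q$ of the output law given $\tilde S$ and the codebook is at most

$$\mathbb P(\iota>\gamma)+\tfrac12(e^\gamma/J)^{1/2}\le1/200.$$

To verify it, write the density relative to $Q$ as an average of $J$ terms $e^\iota$. The parts with $\iota\le\gamma$ contribute variance at most $e^\gamma/J$, and the other parts have mean $\mathbb P(\iota>\gamma)$.

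By the triangle inequality, the posterior of $\tilde S$ has expected total variation distance at most $1/100$ from uniform. Apply $z\log z\le2\ell\log2\,(z-1)_+$, valid for $0\le z\le2^\ell$, to its density relative to the uniform law. This gives $\tilde s(a)\le(\ell\log2)/50$, so the window is critical. □

**Proof of Theorem 1.** We first record the elementary bound

$$\mathscr R\ge c\min(d_n,\log M)/n.\tag{8}$$

Let $L=\lfloor\log_2M\rfloor$. Give mass $1/(2n)$ and an independent uniform sign to each of $D=\min(d_n-1,L)$ cells, and let $f=0$ elsewhere. Take the $2^D$ possible expectile functions as candidates. Each cell is unobserved with probability at least $1/2$, and in that event the average excess risk there is at least $\underline c$. This proves (8).

Now start from the scheme with one cell and $\theta=S$. On $[1,2]$ it has $s'(z)\ge e^{-z}\phi(0)\ge\sigma$, width at most $1$ and height at most $2$. Apply Lemma 4 $h$ times, with one-bit secrets and the same $q$. This is allowed because $s$ increases by at least $\frac78\log2>\sigma$ on a critical window. By induction, after $j$ steps,

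$$D_j=(Bq^2)^j,\qquad w_j\le(2/q)^j,\qquad H_j\le2(3B)^jq^{j+1}.$$

Apply the lemma once more with $(p,\ell)$ in place of $(q,\ell)$, where $1\le p\le\ell\le L$. The resulting scheme has

$$D=B^{h+1}q^{2h}p\ell,\qquad w\le\frac{2^{h+1}}{pq^h},\qquad H\le4B(3B)^h\ell q^h(p+q).$$

Put $A=(4B/\eta_0)^{h+1}$. By Lemma 3,

$$Aq^{2h}p\ell\le d_n\ \text{ and }\ Aq^h(p+q)n_1\le n\quad\Longrightarrow\quad n\mathscr R\ge c\,2^{-h}\ell pq^h.\tag{9}$$

It remains to choose $p$, $q$ and $\ell$. Define

$$r=\frac1{2A}\min\Big\{\sqrt{d_n},\ \frac{n}{n_1(1+\rho^{1/h}/L)}\Big\}\le\rho.$$

For (2), it suffices to show that $n\mathscr R\ge C^{-h}\min(d_n,Lr)$.

- If $r<1$, this follows from (8).
- If $1\le r\le L$, take $q=1$, $p=\lfloor r\rfloor$ and $\ell=\min\{L,\lfloor d_n/(Ap)\rfloor\}$. Since $Ap^2\le d_n$, we have $p\le\ell$. Both conditions in (9) hold, and $\ell p\ge\frac12\min(Lr,d_n/A)$.
- If $r>L$, take $p=\ell=L$ and $q=\lfloor(r/L)^{1/h}\rfloor$. Then $q\le\rho^{1/h}$ and $2^{-h}r\le Lq^h\le r$. Both conditions in (9) hold, and $\ell pq^h\ge2^{-h}Lr$.

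This proves (2). The last assertion follows on taking $h=\lceil\sqrt{\log(e\rho)}\,\rceil$. □

The second prior needs the following result of Abbe and Boix-Adserà (2020). Put independent uniform signs $\xi_i$ on the vertices of a finite graph. On each edge $ij$, independently observe $\xi_i\xi_j$ through a symmetric channel. Let $\eta_{ij}$ be the second moment of the posterior mean of $\xi_i\xi_j$ given that observation alone. Then, for any two vertices,

$$\mathbb E\big\{\mathbb E(\xi_i\xi_j\mid\text{all observations})^2\big\}\le\mathbb P(i\text{ and }j\text{ are joined by an open path}),\tag{10}$$

where edges are open independently with probabilities $\eta_{ij}$. Parallel edges are allowed, since they can be subdivided using noiseless edges.

**Lemma 5.** *There is a constant $k_0$ such that, for every integer $k\ge k_0$, some one-bit scheme on $D\le Ck^6$ cells has a critical window with $Dv\le Ck^3$, $w\le C/k$ and $H\le Ck$.*

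*Proof.* Let $z=12800$, $V=zk^3$ and $a=zk$. Take $V$ *free* vertices with independent uniform signs, a set $A_0$ of $a$ vertices with sign $1$, and a set $A_1$ of $a$ vertices with sign $S$. The cells are the edges $ij$ with at least one free endpoint, and $\theta_{ij}=\xi_i\xi_j$. There is no public part, and $D\le3V^2$.

Let $U_e$ be the posterior mean of $\theta_e$ given only the observations on edge $e$. At Poisson rate $t$, put $\eta(t)=\mathbb EU_e^2$. By (C3), $\mathbb E(U_e\mid\theta)=\eta\theta_e$ and $\mathbb E(U_e^2\mid\theta)=\eta$. The function $\eta$ is a Poisson average of a nondecreasing sequence in $[0,1]$, whose zeroth term is zero and whose first term is positive. Hence $c\le\eta'\le1$ on $[0,1]$. For large $k$, define the window by

$$V\eta(u)=1-32z/k,\qquad V\eta(v)=1-1/k.$$

Then $u$ and $v$ have order $1/V$, so $w\le C/k$ and $Dv\le Ck^3$.

Give a self-avoiding path with $j$ edges the weight $\eta^j$. The paths with two given endpoints and free interior vertices have total weight at most $\eta/(1-V\eta)$. This is at most $k/(32zV)$ at rate $u$, and at most $k/V$ at rate $v$.

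**The left endpoint.** Merge each of $A_0$ and $A_1$ into one vertex. Multiplying all signs by a common random sign leaves $\theta$ unchanged, so (10) applies. With $\mathrm{KL}\le\chi^2$ and a union bound over paths, it gives

$$s(u)\le\mathbb E\{\mathbb E(S\mid\mathcal D_u)^2\}\le\frac{a^2k}{32zV}=\frac1{32}<\frac{\log2}{16}.$$

**The right endpoint.** At rate $v$, let $T=\sum_\pi\prod_{e\in\pi}U_e$. The sum is over self-avoiding paths from $A_0$ to $A_1$ whose interior consists of between $1$ and $k$ free vertices. Let $\Lambda$ be their total weight. Since $\prod_{e\in\pi}\theta_e=S$,

$$\mathbb E(ST)=\Lambda=a^2\sum_{j=1}^k\frac{V!}{(V-j)!}\eta^{j+1}\ge\frac{a^2k}{8V}=\frac z8,\qquad \mathbb ET^2=\sum_{\pi,\pi'}\eta^{|\pi\cup\pi'|},$$

where $|\cdot|$ counts edges. We used $V!/(V-j)!\ge V^j/2$ and $(1-1/k)^{k+1}\ge1/4$.

Fix $\pi$ and consider $\sum_{\pi'}\eta^{|\pi'\setminus\pi|}$. Paths sharing no free vertex with $\pi$ contribute at most $\Lambda$. Cut any other $\pi'$ at its visits to free vertices of $\pi$. Each piece is either an edge of $\pi$ or a detour containing no edge of $\pi$. The path $\pi'$ is determined by its first piece, its last piece and the ordered list of its intermediate detours, since it follows $\pi$ between them.

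The possible first pieces contribute at most $1+ak\cdot k/V=2$, and so do the last pieces. Each intermediate detour contributes at most $k^2\cdot k/V=1/z$. The total is at most $4\sum_{j\ge0}z^{-j}\le8$. Therefore $\mathrm{var}(ST)\le8\Lambda$ and $\mathbb P(ST\le0)\le8/\Lambda\le1/200$. By Fano's inequality, $s(v)\ge\frac{15}{16}\log2$.

**Height.** Every $\theta_e$ has mean zero, so Lemma 2 gives

$$G(u)-G^S(v)\le D\phi(0)-G^S(v)\le C\sum_e\mathbb E\{\mathbb E(\theta_e\mid S,\mathcal D_v)^2\}.$$

Given $S$, multiply the responses on edges meeting $A_1$ by $S$, and merge $A_0\cup A_1$ into one vertex. By (10), an edge with two free endpoints contributes at most $k/V+(2ak/V)^2=(1+4z)k/V$. Each of the other $2aV$ edges contributes at most $2ak/V$. The sum is at most $CVk$. Since $v\le C/V$, we get $H\le Ck$. □

**Proof of Theorem 2.** Let $k=\lfloor c_0n/n_1\rfloor$ for a small constant $c_0$. If $k<k_0$, then $n_1\ge cn$. The hypotheses give $\log M\le d_n$, so (8) suffices.

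Otherwise, take $\ell=\lfloor\log_2M\rfloor$ independent copies of the scheme in Lemma 5. The functions $s$, $G$ and $G^S$ add, so the window remains critical and has height at most $C\ell k$. There are $D\le C\ell k^6$ cells, and $Dv\le C\ell k^3$. For small $c_0$, all conditions of Lemma 3 hold. Hence $\mathscr R\ge c\ell k/n\ge c(\log M)/n_1$. □

**Proof of Theorem 3.** We may assume that $n\ge12$, since otherwise $\psi\ge c$ and the constant estimator $b_\tau$ suffices. For $N\sim\mathrm{Bin}(m,p)$ we have $\mathbb E(N+1)^{-1}\le1/(mp)$. The estimator in Step 1 of Algorithm 1, computed from any $m\ge cn$ observations, therefore satisfies

$$\mathbb E\{\tilde f(X)-f(X)\}^2\le Cd_n/n.\tag{11}$$

No candidate has smaller risk than $e_\tau$. By (3), the estimator $\tilde f+b_\tau$ shows that $\mathscr R\le Cd_n/n$.

If $n_1\ge\min(n/2,n/\sqrt{d_n})$, the other term of $\psi$ is supplied by (1). Under our conditions, (1) follows by summing Lemma 1 over the validation sample and using convexity. It remains to show that Algorithm 1 has remainder at most $C\alpha\log M$ when $n_0\ge n/2$.

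Let $Z_{n_*}$ be the test observation, and fix a candidate $j$. For $0\le k\le m$, let $\bar W^{(k)}$ be obtained from uniform weights by the updates $i=n_*-k+1,\dots,n_*$. Put $U_k=M\bar W_j^{(k)}\in[\alpha,M]$. Thus $U_0=1$, and $\bar W^{(k+1)}$ is the update of $W^{(k)}$ at the test observation.

Neither $W^{(k)}$ nor the predictions $a_{j',n_*}$ depend on $Y_{n_*}$. Let $\Delta$ be the risk of the algorithm minus that of candidate $j$. Lemma 1 and convexity give

$$\begin{aligned}\lambda m\Delta&\le\sum_{k<m}\mathbb E\Big\{\log\frac{U_{k+1}-\alpha}{1-\alpha}-\log(MW_j^{(k)})\Big\}\\&\le\sum_{k<m}\mathbb E\Big\{\log U_{k+1}-\frac{\alpha}{U_{k+1}}+2\alpha-\log(MW_j^{(k)})\Big\}.\end{aligned}\tag{12}$$

Condition on $Z_1,\dots,Z_m$, and let $P$ and $Q$ be the laws of a real and an artificial observation. The vector $\bar W^{(k)}$ is a function of the base sample $Z_{m+1},\dots,Z_{n_*-k}$ and of the last $k$ pairs $(Z_i,Z_i')$. It is symmetric in the base sample. The vector $W^{(k)}$ is the same function of the base sample $Z_{m+1},\dots,Z_{n_*-k-1},Z'_{n_*}$ and of the pairs with $n_*-k\le i<n_*$.

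In both cases the pairs are independent of the base sample. The only difference in law is that one base observation has law $Q$ instead of $P$. By symmetry,

$$\mathbb E\log(MW_j^{(k)})=\mathbb E(\Lambda_k\log U_k),$$

where $\Lambda_k$ is the average of $(dQ/dP)(Z_i)$ over $m<i\le n_*-k$. There are at least $m$ terms, so (C2) and (11) give $\mathbb E(\Lambda_k-1)^2\le C\alpha^2$. Since $\log^2U_k\le\log^2M+1/U_k$, the Cauchy–Schwarz inequality yields

$$\mathbb E\log U_k-\mathbb E\log(MW_j^{(k)})\le C\alpha\Big(\log M+\sqrt{\mathbb EU_k^{-1}}\Big)\le C'\alpha\log M+\alpha\,\mathbb EU_k^{-1}.$$

The left side is zero for $k=0$. For $k\ge1$, the last term cancels against the negative term in (12). The remaining sum telescopes to $\lambda m\Delta\le\log M+Cm\alpha\log M$. As $1/m\le C\alpha$, the proof is complete. □

**Proof of Corollary 1.** Theorem 3 gives the upper bound, and Theorem 1 gives the general lower bound. If $n_1\le n^{1/2-\delta}$ or $\log M\ge n^\delta$, use (2) with $h=\lceil1/\delta\rceil$, for which $\rho^{1/h}\le n^\delta$. If $n_1\ge n^{2/3+\delta}$ and $\log M<n^\delta$, then $(n/n_1)^3\log M\le n$ and Theorem 2 applies. □

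## References

ABBE, E. and BOIX-ADSERÀ, E. (2020). An information-percolation bound for spin synchronization on general graphs. *Annals of Applied Probability* **30**, 1066–1090.

AXELROD, B., GARG, S., HAN, Y., SHARAN, V. and VALIANT, G. (2024). On the statistical complexity of sample amplification. *Annals of Statistics* **52**. arXiv:2201.04315.

BELLEC, P. C. (2018). Optimal bounds for aggregation of affine estimators. *Annals of Statistics* **46**, 30–59.

BENALOH, J. and LEICHTER, J. (1990). Generalized secret sharing and monotone functions. In *Advances in Cryptology, CRYPTO '88*, 27–35.

CATONI, O. (2004). *Statistical Learning Theory and Stochastic Optimization*. Springer.

FELDMAN, V., KALE, S., MAJID, M. and TALWAR, K. (2026). Data-dependent probability estimation via sample amplification. arXiv:2611.28399.

GU, Y. and ZOU, H. (2019). Aggregated expectile regression by exponential weighting. *Statistica Sinica* **29**, 671–692.

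GUO, D., SHAMAI, S. and VERDÚ, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory* **51**, 1261–1282.

GURUSWAMI, V., RIAZANOV, A. and YE, M. (2022). Arıkan meets Shannon: polar codes with near-optimal convergence to channel capacity. *IEEE Transactions on Information Theory* **68**, 2877–2919.

HAYASHI, M. (2006). General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Transactions on Information Theory* **52**, 1562–1575.

HERBSTER, M. and WARMUTH, M. K. (1998). Tracking the best expert. *Machine Learning* **32**, 151–178.

JUDITSKY, A., RIGOLLET, P. and TSYBAKOV, A. B. (2008). Learning by mirror averaging. *Annals of Statistics* **36**, 2183–2206.

LECUÉ, G. and MITCHELL, C. (2012). Oracle inequalities for cross-validation type procedures. *Electronic Journal of Statistics* **6**, 1803–1837.

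LEUNG, G. and BARRON, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Transactions on Information Theory* **52**, 3396–3410.

LUO, Y. and BARBER, R. F. (2024). The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.

MAILLARD, G., ARLOT, S. and LERASLE, M. (2021). Aggregated hold-out. *Journal of Machine Learning Research* **22**. arXiv:1909.04890.

MOSSEL, E., NEEMAN, J. and SLY, A. (2018). A proof of the block model threshold conjecture. *Combinatorica* **38**, 665–708.

MOSSEL, E. and O'DONNELL, R. (2003). On the noise sensitivity of monotone functions. *Random Structures & Algorithms* **23**, 333–350.

NACHUM, I., URBANKE, R. and WEINBERGER, T. (2025). The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554.

NEWEY, W. K. and POWELL, J. L. (1987). Asymmetric least squares estimation and testing. *Econometrica* **55**, 819–847.

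PENG, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

POLYANSKIY, Y. and WU, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. *Mathematical Statistics and Learning* **2**, 1–24.

TSYBAKOV, A. B. (2003). Optimal rates of aggregation. In *Learning Theory and Kernel Machines*, 303–313. Springer.

WYNER, A. D. (1975). The wire-tap channel. *Bell System Technical Journal* **54**, 1355–1387.

YANG, Y. (2001). Adaptive regression by mixing. *Journal of the American Statistical Association* **96**, 574–588.

YANG, Y. and ZOU, H. (2015). Nonparametric multiple expectile regression via ER-Boost. *Journal of Statistical Computation and Simulation* **85**, 1442–1458.

YAO, Q. and TONG, H. (1996). Asymmetric least squares regression estimation: a nonparametric approach. *Journal of Nonparametric Statistics* **6**, 273–292.
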